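# A SHORT PROOF OF THE ASYMPTOTICS FOR SPLINE PROJECTION DENSITY ESTIMATORS WITH EQUALLY SPACED KNOTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an elementary proof of the pointwise bias and variance formulas of Huang and Studden, for splines of any order $d\ge2$ with equally spaced knots on the line. The proof rests on the shift by one knot, and uses neither a Gram matrix nor Fourier analysis. As in the original, the $d$-th derivative of the density (for the bias) or the density itself (for the variance) is assumed uniformly continuous. The remainders are bounded by moduli of continuity. The originally stated remainder rates follow when these functions are Lipschitz, and we show that they can fail under uniform continuity alone. For $d=3$ we also prove that the variance constant is everywhere smaller than that of the histospline.

*AMS subject classification:* 62G07, 41A15.

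*Key words and phrases:* Spline projection, Bernoulli polynomial, shift invariance, histospline.

## 1. Introduction

The aim of this note is to obtain the local behavior of the spline projection density estimator directly from the definition of a spline. Let $K$ be the kernel of the $L_2$ projection onto splines of order $d$ with integer knots,

$$Pg(x)=\int K(x,y)g(y)\,dy. \tag{1.1}$$

Given knots $\xi_i=\xi_0+ih$ and independent observations $X_1,\dots,X_n$ with density $f$, the estimator is

$$\hat f(x)=\frac1{nh}\sum_{j=1}^n K\Big(\frac{x-\xi_0}{h},\frac{X_j-\xi_0}{h}\Big). \tag{1.2}$$

Huang and Studden (1990) (HS) found its asymptotic bias and variance. Two facts about $K$ carry their argument: it decays exponentially, and $P$ fixes polynomials of degree less than $d$ while missing $x^d$ by a periodic Bernoulli polynomial. HS get the first by inverting the B-spline Gram matrix explicitly for $d=2,3,4$. For the second they expand polynomials in B-splines, and then check separately that the Bernoulli function has the required properties.

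Both facts have other proofs. Decay for general $d$ follows by showing that the Fourier symbol of the Gram matrix has no zeros and expanding its reciprocal; see Coppé and Huybrechs (2019, Appendix A.2). It also follows from stability of the B-spline basis and the band matrix theorem of Demko, Moss and Smith (1984), as in Yang and Zhang (2026, Lemma 2.2). The Bernoulli error term occurs in Barrow and Smith (1978), in Sweldens and Piessens (1994) and, for regression, in Zhou, Shen and Wolfe (1998). Unser and Daubechies (1997) derive pointwise error estimates from the Strang–Fix conditions, and Beśka and Dziedziul (2018) identify the error for a monomial by its Fourier series. Huang (1999) treats density estimation with wavelet kernels.

Here both facts come from one observation: adjacent pieces of a spline are tied together by just $d-1$ numbers. This places the tails of $K$ in a finite-dimensional space invariant under the shift, and in such a space square integrability forces exponential decay. It also gives a difference equation for the error $p-Pp$, so that one induction proves polynomial reproduction and produces the Bernoulli polynomial. There is no matrix or symbol to invert, and no function has to be expanded in B-splines.

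The principle behind the decay argument is the finite-dimensional case of an idea of Lax (1957). The theory of eigensplines (Schoenberg, 1973) also studies the shift on a finite-dimensional spline space, but goes on to locate its eigenvalues, which we do not need. Periodicity of the error for $x^d$ is well known in the work cited above. The final Taylor expansion and the variance decomposition are those of HS.

One correction is necessary. HS assume uniform continuity, but their proofs use a modulus of continuity of order $h$, which is a Lipschitz condition. Their remainder rates are false without an additional assumption. We prove bounds that give their leading terms under their stated hypotheses, and their remainder rates under the condition their proofs use.

Section 2 states the two properties of the kernel. Section 3 gives the bias and variance, together with the counterexamples. Section 4 treats the variance comparison with the histospline, which HS read from a plot. All proofs are collected in the Appendix; the first four make up the whole proof of the bias and variance formulas.

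## 2. The projection kernel

Fix $d\ge2$. A *spline* is a function in $C^{d-2}(\mathbb R)$ that is a polynomial of degree less than $d$ on each cell $[j,j+1)$, $j\in\mathbb Z$. Derivatives at knots are taken from the right. The letters $C,c$ denote positive constants depending only on $d$, and integrals without limits are over $\mathbb R$.

Let $S$ be the space of square integrable splines. All norms on the polynomials of degree less than $d$ are equivalent, so

$$|s^{(k)}(x)|\le C\|s\|_{L_2(j,j+1)},\qquad s\in S,\quad j\le x<j+1,\quad 0\le k<d. \tag{2.1}$$

Hence $S$ is closed in $L_2$, and for each $x$ there is a unique $K(x,\cdot)\in S$ with $s(x)=\int K(x,y)s(y)\,dy$ for all $s\in S$. The orthogonal projection onto $S$ is then (1.1). The reproducing property and the invariance of $S$ under the unit shift give

$$K(x,y)=K(y,x)=K(x+1,y+1),\qquad \int K(x,y)^2dy=K(x,x). \tag{2.2}$$

We write $K^{(k)}$ for the $k$-th derivative in the first variable.

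Let $N$ be the $d$-fold convolution of the indicator of $[0,1)$. We use only that $N$ is a compactly supported spline whose integer translates sum to one. (HS describe $S$ as the set of sums $\sum\theta_jN(\cdot-j)$ with $\theta\in\ell_2$. That these are exactly the square integrable splines is classical; see Schoenberg, 1969. This serves only to match their notation with ours.)

The Bernoulli polynomials are determined by $B_0=1$ and

$$B_m(x+1)-B_m(x)=mx^{m-1},\qquad \int_0^1B_m(x)\,dx=0\qquad(m\ge1), \tag{2.3}$$

and they satisfy $B_m'=mB_{m-1}$.

**Property 1.** *For $0\le k<d$ and all $x,y$,*

$$|K^{(k)}(x,y)|\le Ce^{-c|x-y|}.$$

*If $g$ is measurable and $|g|$ is bounded by a polynomial, then (1.1) defines a spline $Pg$, whose derivatives may be taken under the integral sign.*

**Property 2.** *Let $p$ be a polynomial of degree at most $d$, and let $a$ be its coefficient of $x^d$. Then*

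$$p(x)-Pp(x)=aB_d(x-\lfloor x\rfloor).$$

*In particular, $Pp=p$ when the degree is less than $d$.*

## 3. Asymptotics

For $x\in[\xi_i,\xi_{i+1})$ put $w=(x-\xi_i)/h$. For a uniformly continuous function $F$ let

$$\omega(F,h)=\sup_{|y-z|\le h}|F(y)-F(z)|.$$

The first two theorems hold for all $x$, $\xi_0$, $h>0$ and $n\ge1$.

**Theorem 1.** *If $f^{(d)}$ is uniformly continuous, then for $k=0,\dots,d-1$,*

$$E\hat f^{(k)}(x)-f^{(k)}(x)=-\frac{f^{(d)}(x)}{(d-k)!}B_{d-k}(w)h^{d-k}+R_k,\qquad |R_k|\le Ch^{d-k}\omega(f^{(d)},h).$$

*Thus $R_k=o(h^{d-k})$ as $h\to0$, and $R_k=O(h^{d-k+1})$ if $f^{(d)}$ is Lipschitz.*

**Theorem 2.** *If $f$ is uniformly continuous, then it is bounded and*

$$\operatorname{Var}\hat f(x)=\frac{f(x)K(w,w)}{nh}+R,\qquad |R|\le\frac Cn\Big(\frac{\omega(f,h)}h+\|f\|_\infty^2\Big).$$

*Thus $R=o(1/(nh))$ as $h\to0$, and $R=O(1/n)$ if $f$ is Lipschitz.*

HS state the rates $O(h^{d-k+1})$ and $O(1/n)$ under uniform continuity alone. The next result shows that neither holds in that generality. Its cases $w=0$ and $w=\frac12$ are the two knot arrangements of HS.

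**Theorem 3.** *Fix $0\le k<d$ and $w\in[0,1)$. Take $x=0$ and $\xi_i=(i-w)h$, and let $h\to0$.*

*(i) For some $\alpha\in(0,1)$ and some density with uniformly continuous $d$-th derivative, $R_k/h^{d-k+\alpha}$ has a nonzero limit.*

*(ii) For some uniformly continuous density, $nh^{1/2}R$ has a positive limit.*

## 4. Comparison with the histospline

Let $d=3$. The histospline of Boneva, Kendall and Stefanov (1971) is a quadratic spline with the same cell areas as the histogram. Its behavior at interior points of $[0,1]$ was found by Lii and Rosenblatt (1975) and Rosenblatt (1976); see Section 4 of HS. For $f\in C^3[0,1]$, its leading bias terms in estimating $f$ and $f'$ are $-f'''(x)B_3(w)h^3/6$ and $-f'''(x)B_2(w)h^2/2$. These agree with Theorem 1.

For continuous $f$ its leading variance term is $f(x)A(w)/(nh)$. After completing a square, the expression for $A$ quoted by HS reads

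$$A(w)=\big(1-\lambda(\mu-\nu)\big)^2+\lambda^2\,\frac{(\mu+\sigma\nu)^2+(\sigma\mu+\nu)^2}{1-\sigma^2}, \tag{4.1}$$

where

$$\sigma=\sqrt3-2,\qquad \lambda=\frac{3(1-\sigma)}{2(2+\sigma)},\qquad \mu=w^2-\tfrac13,\qquad \nu=\tfrac13-(1-w)^2.$$

**Theorem 4.** *For $d=3$, $K(w,w)<A(w)$ for every $w\in[0,1]$.*

The proof is the Gauss–Markov argument. Both constants are squared norms of functions that represent evaluation at $w$ on $S$, and $K(w,\cdot)$ is the one of least norm.

## Appendix

**Proof of Property 1.** Consider the members of $S$ that are orthogonal to every $s\in S$ vanishing on $(-\infty,0)$. Let $V\subset L_2(0,\infty)$ be the space of their restrictions to $[0,\infty)$.

Suppose $v\in V$ has $v(0)=\dots=v^{(d-2)}(0)=0$. Its extension by zero is then one of these splines $s$, so $\int_0^\infty v^2=0$. Therefore $\dim V\le d-1$.

The shift $Tv(y)=v(y+1)$ maps $V$ into itself, because $s(\cdot-1)$ vanishes on $(-\infty,0)$ whenever $s$ does. Also $\|T^jv\|^2=\int_j^\infty v^2\to0$ for each $v\in V$. Since $V$ is finite-dimensional, $\|T^m\|\le\frac12$ for some $m$, and so $\|T^j\|\le2^{-\lfloor j/m\rfloor}$. By (2.1),

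$$|v(y)|\le Ce^{-cy}\|v\|,\qquad v\in V,\quad y\ge0.$$

For $0\le r<d$, let $\phi_r\in S$ represent the functional $s\mapsto s^{(r)}(0)/r!$ on $S$. Then

$$K(x,y)=\sum_{r=0}^{d-1}x^r\phi_r(y),\qquad 0\le x<1. \tag{A.1}$$

Each $\phi_r$ is orthogonal to all members of $S$ vanishing on $(0,1)$. Thus $\phi_r(1+y)$ and $\phi_r(-y)$, restricted to $y\ge0$, belong to $V$. It follows that $|\phi_r(y)|\le Ce^{-c|y|}$, and (A.1) and (2.2) give the bound on $K^{(k)}$.

The same two formulas show that $Pg$ is a polynomial of degree less than $d$ on each cell and can be differentiated there under the integral. As $K(\cdot,y)\in C^{d-2}$, dominated convergence shows that the derivatives of $Pg$ up to order $d-2$ are continuous at the knots. ∎

**Proof of Property 2.** We use induction on the degree, starting from the trivial case $p=0$. Write $\Delta g(x)=g(x+1)-g(x)$ and $e=p-Pp$. The polynomial $\Delta p$ has smaller degree than $p$, and in particular has no $x^d$ term. So (2.2) and the induction hypothesis give $\Delta e=\Delta p-P\Delta p=0$, that is, $e$ has period one.

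Since the translates of $N$ sum to one and $K$ is symmetric,

$$\int_0^1e=\int eN=\int p\,(N-PN)=0.$$

Here Fubini's theorem applies by Property 1.

Let $q=ax^d+\cdots$ be the polynomial equal to $e$ on $[0,1]$. Because $e$ is periodic and of class $C^{d-2}$, the derivatives of $\Delta q$ of orders $0,\dots,d-2$ vanish at $0$. Only the top term of $\Delta q$ remains, so $\Delta q=a\,d\,x^{d-1}$. By (2.3), $q-aB_d$ is a periodic polynomial with mean zero, and hence is zero. ∎

In the next two proofs put $g(u)=f(\xi_i+hu)$. By (2.2), $\xi_0$ may be replaced by $\xi_i$ in (1.2). We also use $\omega(F,th)\le(1+t)\omega(F,h)$, which follows by subdividing an interval.

**Proof of Theorem 1.** A change of variable gives

$$h^kE\hat f^{(k)}(x)=\int K^{(k)}(w,u)g(u)\,du. \tag{A.2}$$

Let $p$ be the Taylor polynomial of $g$ of degree $d$ at $w$. Its coefficient of $u^d$ is $h^df^{(d)}(x)/d!$. Differentiating Property 2 $k$ times gives

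$$\int K^{(k)}(w,u)p(u)\,du=h^kf^{(k)}(x)-\frac{h^df^{(d)}(x)}{(d-k)!}B_{d-k}(w).$$

By Taylor's theorem,

$$|g(u)-p(u)|\le h^d\omega(f^{(d)},h)\,(1+|u-w|)^{d+1}.$$

So by Property 1, $g-p$ contributes at most $Ch^d\omega(f^{(d)},h)$ in absolute value to (A.2). Divide by $h^k$. ∎

**Proof of Theorem 2.** The density is bounded because $f(x)\le\int_x^{x+1}f+\omega(f,1)\le1+\omega(f,1)$. By independence,

$$n\operatorname{Var}\hat f(x)=\frac1h\int K(w,u)^2g(u)\,du-\big(Pg(w)\big)^2. \tag{A.3}$$

We have $|g(u)-f(x)|\le(1+|u-w|)\,\omega(f,h)$. By (2.2) and Property 1, the integral differs from $f(x)K(w,w)$ by at most $C\omega(f,h)$, and $|Pg(w)|\le C\|f\|_\infty$. ∎

**Proof of Theorem 3.** Let $\chi\ge0$ be smooth, compactly supported, and equal to one near $0$. For $\beta>0$ put

$$f(y)=b\,\chi(y)(1+y_+^\beta),$$

where $b>0$ makes $f$ a density. By Property 1, replacing $\chi$ by $1$ in (A.2) or (A.3) causes an error smaller than every power of $h$.

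(i) Take $\beta=d+\alpha$ with $0<\alpha<1$. Then $f^{(d)}$ is uniformly continuous and $f^{(d)}(0)=0$. Put $\psi=K^{(k)}(w,\cdot)$. Since $P1=1$, (A.2) gives

$$\frac{R_k}{h^{d-k+\alpha}}\to bJ(\alpha),\qquad J(\alpha)=\int_0^\infty\psi(w+t)\,t^{d+\alpha}\,dt.$$

Suppose $J$ vanished on $(0,1)$. It is analytic for $\operatorname{Re}\alpha>-1$, so it would vanish on the imaginary axis. There it is the Fourier transform of the continuous integrable function $z\mapsto\psi(w+e^z)e^{(d+1)z}$. Hence $\psi=0$ on $(w,\infty)$.

By (A.1), $\psi$ belongs to $S$ and represents $s\mapsto s^{(k)}(w)$. So $\|\psi\|^2=\psi^{(k)}(w)=0$. But Property 2 gives $\int\psi(y)y^kdy=k!$, a contradiction. Thus $J(\alpha)\ne0$ for some $\alpha\in(0,1)$.

(ii) Take $\beta=\frac12$. Then (A.3) gives

$$nh^{1/2}R\to b\int_0^\infty K(w,w+t)^2\,t^{1/2}\,dt.$$

Since $P1=1$, we have $K(w,w)=\int K(w,y)^2dy>0$. As $K(w,\cdot)$ is continuous, the limit is positive. ∎

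**Proof of Theorem 4.** For $s\in S$ put $a_j=\int_j^{j+1}s$ and $m_j=s'(j)$. Both sequences are bounded, by (2.1). Since $s'$ is linear on each cell,

$$s(j+w)=a_j+\tfrac12(\mu m_{j+1}+\nu m_j),\qquad0\le w\le1. \tag{A.4}$$

Continuity of $s$ at $j$ therefore gives

$$m_{j-1}+4m_j+m_{j+1}=6(a_j-a_{j-1}).$$

Multiply by $\sigma^{|j-i|}$ and sum over $j$. Because $\sigma^2+4\sigma+1=0$, the left side reduces to $(4+2\sigma)m_i$, and we obtain

$$m_i=2\lambda\sum_{r\ge0}\sigma^r(a_{i+r}-a_{i-1-r}).$$

Substitution in (A.4) gives $s(w)=\sum_j\ell_ja_j$, where $\ell_0=1-\lambda(\mu-\nu)$ and

$$\ell_j=\lambda\sigma^{j-1}(\mu+\sigma\nu),\qquad \ell_{-j}=-\lambda\sigma^{j-1}(\sigma\mu+\nu)\qquad(j\ge1).$$

Let $L$ be the step function equal to $\ell_j$ on $[j,j+1)$. Then $\|L\|^2=A(w)$ by (4.1), and $\int Ls=s(w)$ for every $s\in S$. Thus $L-K(w,\cdot)$ is orthogonal to $S$, and

$$A(w)=K(w,w)+\|L-K(w,\cdot)\|^2.$$

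If the last term were zero, $K(w,\cdot)$ would be continuous, constant on each cell and square integrable, hence zero. This contradicts $P1=1$. ∎
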